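# Sharp Mixing Times for Sample Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Adaptive MCMC (SA-MCMC) updates a state of $N$ points using a proposal fitted to those points. When the ratio of proposal to target lies between constants $a$ and $b$, Zhu's uniform ergodicity theorem guarantees convergence after a number of iterations exponential in $N$. In this paper, we prove under the same hypotheses that $(1+o(1))N\log N/a$ iterations suffice, and that the leading constant is optimal. For regular proposal families, we prove cutoff at $N\log N/a_*$, where $a_*$ depends only on the proposal fitted to the exact target moments. We also prove uniform ergodicity without the upper bound $b$, as Zhu's experiments suggested. In that generality, the worst-case mixing time is $\exp(N^{1+o(1)})$ for each fixed $a<1$.

## 1 Introduction

Markov chain Monte Carlo (MCMC) works well when its proposal matches the target $\pi$, but a good proposal is rarely known in advance. SA-MCMC [1] learns one while remaining a reversible Markov chain. It keeps $N$ points, draws one more from a distribution fitted to them, and discards one of the $N+1$ points so as to preserve $\pi^{\otimes N}$. A good fit requires many points, and the experiments in [1] use up to $N=1000$. The dependence of the convergence rate on $N$ is therefore important.

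The quantitative guarantee for the method is Theorem 2 of Zhu [1]. If the ratio of proposal to target always lies in $[a,b]$, the total variation distance after $k$ iterations is at most

$$
(1-C)^{\lfloor k/N\rfloor},\qquad C=N!\Big(\frac{a^2}{(N+1)b}\Big)^N\le\Big(\frac{a^2}{2b}\Big)^N. \tag{1}
$$

This bound needs at least order $N2^N$ iterations, even for a perfect proposal. The upper bound $b$ also excludes proposals with heavier tails than the target. Zhu gives experimental evidence that this assumption is unnecessary.

We improve the theorem in both respects. Our main result, Theorem 2, replaces (1) by $(2Nb/a)e^{-ak/(30N)}$ and determines the worst-case mixing time to first order. Theorem 3 determines the mixing time of each regular proposal family. Theorem 4 proves uniform ergodicity without $b$, and Theorem 5 shows that the worst case must then be at least exponential in $N$.

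## 2 Related work

Zhu [1] bases the proof of (1) on a working paper by Chan and Lai [2], and relates the substitution rule to Sample Metropolis-Hastings [3, ch. 5]. The idea that the proposal approaches an optimal member of its family appears in [1] and in work of Lai and collaborators, who call the scheme MCMC with sequential substitutions. To our knowledge, (1) is the best rate previously available for SA-MCMC.

Mengersen and Tweedie [4] prove the rate $(1-a)^k$ for Independent Metropolis-Hastings when $q\ge a\pi$. Holden et al. [5] extend this to proposals that depend on the history but not on the current state. Bertholom et al. [6] obtain exact rates for multiple-try samplers with a fixed proposal. These results do not cover SA-MCMC, whose proposal depends on the entire current state. For other interacting samplers, Clarté et al. [7] and Lindsey et al. [8] prove convergence rates for mean-field limits, and Sprungk et al. [9] prove convergence of Metropolis-adjusted finite ensembles.

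Our proofs use the tensorization inequality of Latała and Oleszkiewicz [10] and standard inequalities from Boucheron et al. [11]. Lowering the weight inside a nonnegative Bregman integral is the device of Holley and Stroock [12]. We use the dissipation in both halves of an iteration; Caputo et al. [13] show that full steps can contract much better than half steps. Lemma 1 is a relaxed triangle inequality of the kind studied by Abdullah et al. [14]. Our slow example is modeled on a Maxwell demon that consumes blank memory, as described by Bennett [15].

## 3 Sample Adaptive MCMC

Let $\pi$ be a probability measure on a standard Borel space $\Theta$. Let $N\ge2$, $n=N+1$ and $\Pi=\pi^{\otimes N}$. At the state $S=(\theta_1,\dots,\theta_N)$, the proposal is $q(d\theta|S)=\lambda(\theta|S)\pi(d\theta)$, where $\lambda$ is measurable, positive, finite and symmetric in the entries of $S$. One iteration has three steps.

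1. Draw $\theta_n\sim q(\cdot|S)$.
2. For $i\le N$, form $S_{-i}$ by writing $\theta_n$ in position $i$ of $S$, and put $S_{-n}=S$. Give $\theta_i$ the weight $\lambda_i=\lambda(\theta_i|S_{-i})$, and put $\Lambda=\sum_{i=1}^n\lambda_i$.
3. Move to $S_{-i}$ with probability $\lambda_i/\Lambda$, thereby discarding $\theta_i$.

Denote the transition kernel by $P$. We consider two assumptions, with constants $0<a\le1\le b<\infty$:

*(A1) $\lambda(\theta|S)\ge a$ for all $\theta$ and $S$.*

*(A2) $\lambda(\theta|S)\le b$ for all $\theta$ and $S$.*

Zhu's theorem assumes both. It also assumes the *parametric form* $\lambda(\theta|S)=\lambda(\theta|\gamma(S))$, where $\gamma(S)=N^{-1}\sum_i\gamma(\theta_i)$ and $\gamma$ maps $\Theta$ into a convex Euclidean set $\Gamma$. We need this form only in Theorem 3.

Write $d(\rho,\rho')=\sup_A|\rho(A)-\rho'(A)|$, which is half the norm used in [1]. For $x\in\Theta^N$, let $\rho_x$ be the law of a uniformly random rearrangement of $x$, and define

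$$
t_{\rm mix}(\epsilon)=\min\{k:\ \sup_x d(\rho_xP^k,\Pi)\le\epsilon\}.
$$

Rearranging the initial points does not affect the law of the pooled output. Every exchangeable law is a mixture of the $\rho_x$, so this definition covers the initialization $q_0^{\otimes N}$ of [1] for every $q_0$. Theorems 2(3) and 4 also treat a fixed initial order.

For $L\ge1$ and $0\le\eta<1$, call a law $\rho$ *$(L,\eta)$-warm* if $\rho\ge h\Pi$ for some symmetric $h$ with $0\le h\le e^L$ and $\int h\,d\Pi\ge1-\eta$. For $\rho=f\Pi$, put $H_p(\rho)=\int f^p\,d\Pi-1$.

**Theory** We begin with two results that use only (A1), and then deduce the mixing time bounds. The proofs are in Appendices 1 to 5.

**Proposition 1.** *Assume (A1). On symmetric functions in $L^2(\Pi)$, the operator $P$ is positive semidefinite and has spectral gap at least $a/(N+1)$. This constant is optimal for every $a$ and $N$.*

*Remark* 1. Summing autocovariances shows that, at stationarity, the average of $\varphi\in L^2(\pi)$ over all points and $k$ iterations has variance at most $2(1+1/N)\operatorname{Var}_\pi(\varphi)/(ak)$.

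The gap gives a burn-in of order $NL/a$ from an $(L,0)$-warm start. This is quadratic in $N$ for a product initialization. Contracting $H_p$ with $p$ close to 1 removes the extra factor of $N$.

**Theorem 1.** *Assume (A1).*

*(1) For $1<p\le2$ and exchangeable $\rho\ll\Pi$ with $H_p(\rho)<\infty$,*
$$
H_p(\rho P)\le\Big(1-\frac{a}{N+1+p/(2p-2)}\Big)H_p(\rho).
$$

*(2) If $\rho$ is $(L,\eta)$-warm and $0<\epsilon<1$, then $d(\rho P^k,\Pi)\le\eta+\epsilon$ whenever*
$$
k\ge\tau_a(L,\epsilon):=\frac1a\Big(\sqrt{(N+2)\log(L/\epsilon^2)}+\sqrt{L/2}\Big)^2.
$$

Our main theorem applies to arbitrary initial points.

**Theorem 2.** *Assume (A1) and (A2).*

*(1) For every $x\in\Theta^N$ and $k\ge0$,*
$$
d(\rho_xP^k,\Pi)\le\frac{2Nb}{a}\exp\Big(-\frac{ak}{30N}\Big).
$$
*For this part, (A2) is needed only for $\theta\in\{x_1,\dots,x_N\}$.*

*(2) For fixed $a$, $b$ and $\epsilon\in(0,1)$, uniformly over targets and proposals,*
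$$
t_{\rm mix}(\epsilon)\le(1+o(1))\frac{N\log N}{a}\qquad(N\to\infty).
$$
*Whenever $a<1<b$, some target and proposal attain equality.*

*(3) There is an absolute constant $c$ such that $\sup_x d(P^k(x,\cdot),\Pi)\le\epsilon$ for $\epsilon\le1/2$ and $k\ge c\,(bN/a^2)\log(Nb/(a\epsilon))$.*

The constant $a$ is set by the worst proposal in the family. The next theorem shows that adaptation removes this proposal from the leading term. In the parametric form, put

$$
\gamma_*=\int\gamma\,d\pi,\qquad a_r=\inf\{\lambda(\theta|\gamma):\theta\in\Theta,\ \gamma\in\Gamma,\ |\gamma-\gamma_*|\le r\},\qquad a_*=\lim_{r\downarrow0}a_r.
$$

**Theorem 3.** *Fix a target and a parametric family satisfying (A1), and let $N\to\infty$.*

*(1) If $\int e^{s|\gamma|}d\pi<\infty$ for some $s>0$ and $\mathrm{KL}(q_0\|\pi)<\infty$, then $d(q_0^{\otimes N}P^{\lceil cN\log N\rceil},\Pi)\to0$ for every $c>1/a_*$.*

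*(2) Suppose that (A2) holds, $\gamma$ is bounded, $\pi$ has no atoms, and $\sup_\theta|\lambda(\theta|\gamma)-\lambda(\theta|\gamma_*)|\to0$ as $\gamma\to\gamma_*$. Then $a_*=\inf_\theta\lambda(\theta|\gamma_*)$, and for every $\epsilon\in(0,1)$,*
$$
t_{\rm mix}(\epsilon)=(1+o(1))\frac{N\log N}{a_*}.
$$

Thus the distance falls from near 1 to near 0 within $o(N\log N)$ iterations, which is the cutoff phenomenon. Finally, we remove (A2) from Zhu's theorem.

**Theorem 4.** *Under (A1) alone, SA-MCMC is uniformly ergodic. There is an absolute constant $c$ such that, with $m=\lceil c(N/a)\log(N/a)\rceil$,*
$$
\sup_x d(P^k(x,\cdot),\Pi)\le\big(1-32^{-N}a^m\big)^{\lfloor k/m\rfloor}.
$$

## 4 Examples

**Gaussian proposals with a safeguard** Let $\pi$ have a positive density on Euclidean space. Let $\mu(S)$ and $\Sigma(S)$ be the mean and covariance of the empirical measure of $S$. Consider the defensive mixture [16]

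$$
q(\cdot|S)=(1-w)\,\mathcal N(\mu(S),\Sigma(S)+sI)+w\,q_1,\qquad 0<w<1,\ s>0,
$$

where $q_1$ is a bounded density with $q_1\ge a_1\pi$ for some $a_1>0$. Then (A1) holds with $a=wa_1$. Assumption (A2) fails even for a Gaussian target, so (1) does not apply.

Theorem 4 gives uniform ergodicity. The proposal densities share an upper bound $Q$, so Theorem 2(1) applies with $b=\max\{1,Q/\min_i\pi(x_i)\}$. If $\pi$ is sub-Gaussian, Theorem 3(1) applies with $\gamma(\theta)=(\theta,\theta\theta^{\mathsf T})$.

**Slowly mixing proposals** The following result is proved in Appendix 6.

**Theorem 5.** *Let $0<a<1$, and let $R,T$ be integers with $1\le R<N$ and $1\le T\le a^{-(N-R+1)}/10$. There are a target on a finite set and a parametric family satisfying (A1) and (A2) such that*
$$
t_{\rm mix}(1/2)>T,\qquad \log b\le c\Big(N+\frac{aT}{R}\Big)\log\frac{NT}{1-a},
$$
*where $c$ is an absolute constant.*

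Take $R=1$ and fix $a<1$. By Theorems 4 and 5, the worst value of $t_{\rm mix}(1/2)$ under (A1) lies between $a^{-N}/10$ and $e^{O(N\log N)}$ for large $N$.

Next take $a\le1/2$, $R=\lfloor N/2\rfloor$ and $N^2/a\le T\le a^{-N/2}/10$. Theorem 2(1) bounds the mixing time of this example by $O(T\log T)$. Its term of order $(N/a)\log b$ is therefore necessary up to a logarithmic factor.

## 5 Discussion

Under Zhu's hypotheses, each of the $N$ points costs about $(\log N)/a$ likelihood evaluations during burn-in in the worst case. For regular families, the cost is $(\log N)/a_*$, the same as if the exact target moments had been supplied in advance. Uniform ergodicity and the spectral gap need no upper bound on the density ratio, but polynomial mixing from every state can fail without one.

Like (1), our results require (A1), so they do not cover the unrestricted Gaussian family without a safeguard. We have not determined the sharp constant for a fixed initial order, or closed the gap between $e^{\Omega(N)}$ and $e^{O(N\log N)}$ under (A1) alone.

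## Appendix 1: Proof of the spectral gap

We first state the tensorization inequality that we use.

**Theorem** ([10]; see also [11, chs. 3, 4 and 14]). *Let $\Phi(u)=u^p$ with $1<p\le2$, or let $\Phi(u)=u\log u$. Let $Z\ge0$ be a function of finitely many independent variables, with $\Phi(Z)$ integrable. If $E_i$ integrates out the $i$th variable, then*
$$
E\Phi(Z)-\Phi(EZ)\le\sum_iE\big[\Phi(Z)-\Phi(E_iZ)\big]. \tag{2}
$$
*For $p=2$, $Z$ may have either sign.*

In Appendices 1 and 2, $E$ denotes integration over the pool $X=(S,\theta_n)\sim\pi^{\otimes n}$. For bounded $u,v$,

$$
\int u\,Pv\,d\Pi=\sum_{i=1}^nE\Big[\frac{\lambda_n\lambda_i}{\Lambda}u(S)v(S_{-i})\Big].
$$

Exchanging $\theta_i$ and $\theta_n$ in term $i$ exchanges the roles of $u$ and $v$. This is the reversibility proved in [1]. In particular, $(f\Pi)P=(Pf)\Pi$. Since $P$ commutes with rearrangements, it preserves exchangeability and warmness.

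For a symmetric function $f=f(S)$, define

$$
g(X)=\Lambda^{-1}\sum_{i=1}^n\lambda_if(S_{-i}).
$$

This is symmetric in all $n$ points. For every bounded symmetric $\phi(X)$, exchangeability gives

$$
E[\lambda_nf\phi]=n^{-1}E[\Lambda g\phi]=E[\lambda_ng\phi].
$$

Hence, under the probability measure $\lambda_n\pi^{\otimes n}$, whose $S$-marginal is $\Pi$,

$$
g\text{ is the conditional mean of }f\text{ given the unordered pool, and }Pf\text{ is that of }g\text{ given }S. \tag{3}
$$

*Proof of Proposition 1.* Let $f$ be symmetric with mean zero. By (3), $\langle f,Pf\rangle=E[\lambda_ng^2]\ge0$, and

$$
\langle f,(I-P)f\rangle=E[\lambda_n(f-g)^2]\ge aE(f-g)^2\ge aE(f-\bar f)^2.
$$

Here $\bar f=n^{-1}\sum_if(S_{-i})$ is the orthogonal projection of $f$ onto the symmetric functions in $L^2(\pi^{\otimes n})$. Expanding the square and using (2),

$$
E(f-\bar f)^2=\frac Nn\big(Ef^2-E(E_Nf)^2\big)\ge\frac1nEf^2.
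$$

For optimality, take $\Theta=\{0,1\}$ and $\pi(1)=t$. Set $q(1|S)=at$ at the all-zero state, and $q(0|S)=a(1-t)$ at all other states. Then (A1) holds. In a pool with exactly one 1, all weights equal $a$. The indicator of the all-zero state therefore has ratio of Dirichlet form to variance

$$
\frac{atN/n}{1-(1-t)^N}\longrightarrow\frac an\qquad(t\downarrow0).\qquad\square
$$

## Appendix 2: Proof of contraction

Put $\delta=p-1\in(0,1]$ and $\kappa=p/(2\delta)\ge1$. For $u,v\ge0$, define the Bregman divergence

$$
B(u,v)=u^p-v^p-pv^\delta(u-v)\ge0.
$$

For a nonnegative variable $Z\in L^p$ and a constant $c\ge0$, direct expansion gives

$$
EB(Z,c)=EZ^p-(EZ)^p+B(EZ,c). \tag{4}
$$

**Lemma 1.** *For all $u,v,w\ge0$, $\sqrt{B(u,w)}\le\sqrt{\kappa B(u,v)}+\sqrt{B(v,w)}$.*

*Proof.* We have
$$
B(u,w)=B(u,v)+B(v,w)+p(u-v)(v^\delta-w^\delta).
$$
This proves the claim unless $v$ lies strictly between $u$ and $w$, which we now assume.

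For $t>0$, the function $s\mapsto B(t,s^{1/\delta})$ and its derivative vanish at $s=t^\delta$. Its second derivative is $(p/\delta)s^{1/\delta-1}$. Taylor's formula gives

$$
B(t,z)=p^2(t^\delta-z^\delta)^2J(t,z),\qquad 
J(t,z)=\frac1{p\delta}\int_0^1(1-r)\big((1-r)t^\delta+rz^\delta\big)^{1/\delta-1}dr.
$$

Since $\partial_tB(t,z)=p(t^\delta-z^\delta)$, it follows that $|\partial_t\sqrt{B(t,z)}|=\frac12J(t,z)^{-1/2}$ for $t\ne z$. The function $J(t,\cdot)$ is nondecreasing, with

$$
J(t,0)=t^{1-\delta}/p^2,\qquad J(t,t)=\kappa J(t,0).
$$

Let $t$ lie strictly between $u$ and $v$. If $u<v<w$, then $J(t,v)\le J(t,w)$. If $w<v<u$, then $J(t,v)\le J(t,t)\le\kappa J(t,w)$. In both cases,

$$
\big|\partial_t\sqrt{B(t,w)}\big|\le\sqrt\kappa\,\big|\partial_t\sqrt{B(t,v)}\big|.
$$

Integrate between $v$ and $u$. On that interval, $\sqrt{B(t,v)}$ is monotone and vanishes at $v$. $\square$

*Proof of Theorem 1.* (1) Write $\rho=f\Pi$ with $f$ symmetric. Apply (4) to each of the conditional means in (3), and then use (A1):

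$$
H_p(\rho)-H_p(\rho P)=E\big[\lambda_n\{B(f,g)+B(g,Pf)\}\big]\ge aE\big[B(f,g)+B(g,Pf)\big]. \tag{5}
$$

All terms are finite, and $aEg^p\le E[\lambda_ng^p]\le Ef^p$.

Put $w=Eg$. Since $g$ is symmetric and $Pf$ does not depend on $\theta_n$, (2) and (4) give

$$
EB(g,w)\le nE\big[g^p-(E_ng)^p\big]\le nEB(g,Pf).
$$

Lemma 1 and Cauchy-Schwarz give, pointwise,

$$
B(f,w)\le(n+\kappa)\big(B(f,g)+B(g,w)/n\big).
$$

Finally, $EB(f,w)\ge H_p(\rho)$ by (4). Thus the right side of (5) is at least $aH_p(\rho)/(n+\kappa)$, as claimed.

(2) Let $h$ witness warmness. Put $m=\int h\,d\Pi$, $\rho_1=h\Pi/m$ and $L_1=L+\log(1/m)$. Then $L_1\le L/m$ and

$$
H_p(\rho_1)\le e^{\delta L_1}-1\le\delta L_1e^{\delta L_1}\le\delta m^{-2}Le^{\delta L}.
$$

The inequality $u^p-u\ge\delta u\log u$ shows that $H_p\ge\delta\,\mathrm{KL}(\cdot\|\Pi)$. By part (1),

$$
\mathrm{KL}(\rho_1P^k\|\Pi)\le m^{-2}L\exp\Big(\delta L-\frac{ak}{n+\kappa}\Big). \tag{6}
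$$

Pinsker's inequality gives $d(\rho P^k,\Pi)\le\eta+m\sqrt{\mathrm{KL}(\rho_1P^k\|\Pi)}$.

Put $\ell=\log(L/\epsilon^2)$ and $\delta=1/(1+2z)$ with $z>0$, so that $\kappa=1+z$. The distance is at most $\eta+\epsilon$ once

$$
ak\ge(N+2+z)\Big(\ell+\frac L{2z}\Big).
$$

The minimum of the right side over $z$ is $a\tau_a(L,\epsilon)$. $\square$

We record two facts for later use. For fixed $a$ and $\epsilon$,

$$
1\le L=o(N\log N)\quad\Longrightarrow\quad\tau_a(L,\epsilon)\le(1+o(1))N\log N/a. \tag{7}
$$

Also, for exchangeable $\rho=f\Pi$ and $0<\eta<1$,

$$
\mathrm{KL}(\rho\|\Pi)\le D\quad\Longrightarrow\quad\rho\text{ is }((D+1)/\eta,\ \eta)\text{-warm}. \tag{8}
$$

To see (8), take $h=f\mathbf 1\{\log f\le(D+1)/\eta\}$ and apply Markov's inequality with $\int f\log^+f\,d\Pi\le D+1$.

## Appendix 3: Proof of the mixing time bounds

The law $\rho_x$ may be singular with respect to $\Pi$. We make it warm by adding a small mass at the initial points to the target. For $0<\zeta\le1$, define

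$$
\nu=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad
\tilde\pi=\frac{\pi+\zeta\nu}{1+\zeta},\qquad
\tilde\lambda(\theta|S)=\frac{(1+\zeta)\lambda(\theta|S)}{1+\zeta\int\lambda(\cdot|S)\,d\nu}.
$$

Then $\int\tilde\lambda(\cdot|S)\,d\tilde\pi=1$. Let $\tilde P$ be the corresponding SA-MCMC kernel, and put $\tilde\Pi=\tilde\pi^{\otimes N}$.

**Lemma 2.** *Suppose $\lambda(x_i|S)\le b$ for all $i,S$. Then $\tilde\lambda\ge\lambda/(1+\zeta b)$ and $d(\tilde\Pi,\Pi)\le N\zeta$. From a common initial law, the first $k$ steps of $P$ and $\tilde P$ can be coupled to agree except with probability at most $2k\zeta b$. Moreover,*
$$
\rho_x\le e^N\nu^{\otimes N}\le\big(e(1+1/\zeta)\big)^N\tilde\Pi.
$$

*Proof.* The denominator in $\tilde\lambda$ lies in $[1,1+\zeta b]$. This gives the first bound, and $d(\tilde\pi,\pi)\le\zeta$ gives the second. The new proposal measure and each new discard probability are at least $(1+\zeta b)^{-1}$ times the old ones. Thus $\tilde P\ge(1+\zeta b)^{-2}P$, which gives the coupling. Finally, expanding the product gives $\nu^{\otimes N}\ge N!N^{-N}\rho_x\ge e^{-N}\rho_x$. $\square$

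Let $J_T$ be the set of positions that are never overwritten during the first $T$ iterations.

**Lemma 3.** *Assume (A1) and (A2), start at $x$, and put $K=\max\{1,Tb^2/(an)\}$. Then $\mathbb E|J_T|\le Ne^{-aT/(bn)}$, and for every $J\subseteq\{1,\dots,N\}$,*
$$
\mathbb P\big(J_T=J,\ S^{(T)}\in\cdot\,\big)\le K^N\,\delta_{x_J}\otimes\pi^{\otimes J^c}.
$$

*Proof.* Given the past, each position is overwritten with probability at least $a/(bn)$. This proves the first claim.

The conditional probability that a given position receives a point of a set $A$ is at most $b^2\pi(A)/(an)$. There are at most $T^{|J^c|}$ choices for the distinct times at which the positions in $J^c$ are last overwritten. Multiplying the conditional bounds and summing over these choices proves the second claim on rectangles, and hence on all measurable sets. $\square$

*Proof of Theorem 2.* (1) Put $G=ak/(30N)$ and $\epsilon=(Nb/a)e^{-G}$. The claim is trivial if $\epsilon>1/2$. Otherwise $G\ge\log4$ and $k\ge N$.

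Choose $\zeta=\epsilon/(6kb)$. Then $\tilde\lambda\ge12a/13$, and

$$
e(1+1/\zeta)\le20kb/\epsilon=600Ge^G\le e^{6G}.
$$

By Lemma 2, $\rho_x$ is $(L,0)$-warm for $\tilde\Pi$ with $L=6NG$. Also, $\log(4L/\epsilon^2)\le\log24+\log G+2G\le5G$. Therefore

$$
\tau_{12a/13}(L,\epsilon/2)\le\frac{13}{12}\big(\sqrt{10}+\sqrt3\big)^2\frac{NG}a\le\frac{30NG}a=k.
$$

Theorem 1(2) for $\tilde P$ and Lemma 2 give

$$
d(\rho_xP^k,\Pi)\le\epsilon/2+2k\zeta b+N\zeta\le\epsilon.
$$

(2) Take $N$ large, $\zeta=N^{-2}$ and $T=\lceil(2bn/a)\log\log N\rceil$. By Lemma 3 and Markov's inequality, the event $|J_T|\le N/\log N$ has probability at least $1-1/\log N$.

Start from $\rho_x$. The law of $S^{(T)}$ restricted to this event is exchangeable. By Lemmas 2 and 3, it is at most

$$
(eK)^N\sum_{|J|\le N/\log N}\nu^{\otimes J}\otimes\pi^{\otimes J^c}
\le(eK)^N\zeta^{-N/\log N}(\pi+\zeta\nu)^{\otimes N}
\le(2e^3K)^N\tilde\Pi.
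$$

Since $K=O(\log\log N)$, we have shown, uniformly in $x$, the target and the proposal, that

$$
T=o(N\log N)\quad\text{and}\quad\rho_xP^T\text{ is }\big(o(N\log N),o(1)\big)\text{-warm for }\tilde\Pi. \tag{9}
$$

Apply Theorem 1(2) and (7) to $\tilde P$ with accuracy $\epsilon/2$. Over $O(N\log N)$ iterations, the errors in Lemma 2 are $o(1)$. This proves the upper bound.

For equality, take an atomless target and a state-independent proposal with $\inf\lambda=a$ and $\sup\lambda\le b$. Apply Theorem 3(2) with constant $\gamma$. Its proof below does not use this equality.

(3) Take $T=\lceil(bn/a)\log(2N/\epsilon)\rceil$. By Lemma 3, $J_T$ is empty with probability at least $1-\epsilon/2$. Given that event, the state has density at most $2K^N$, and hence relative entropy at most $\log(2K^N)$.

Let $R_i$ resample position $i$ from $\pi$. Since $\lambda_n\lambda_i/\Lambda\ge a^2/(bn)$,

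$$
P=\frac{a^2}{bn}\sum_{i=1}^NR_i+\Big(1-\frac{Na^2}{bn}\Big)Q
$$

for a Markov kernel $Q$ preserving $\Pi$. By (2), $\sum_i\mathrm{KL}(\rho R_i\|\Pi)\le(N-1)\mathrm{KL}(\rho\|\Pi)$. Convexity and data processing now show that $P$ contracts relative entropy by the factor $1-a^2/(bn)$. Pinsker's inequality completes the proof. $\square$

## Appendix 4: Proof of cutoff

*Proof of Theorem 3.* We prove the two upper bounds together. In case (1), let $(\Pi',\lambda',P')=(\Pi,\lambda,P)$, $T=0$ and $\rho=q_0^{\otimes N}$. In case (2), let the primed objects be $(\tilde\Pi,\tilde\lambda,\tilde P)$ with $\zeta=N^{-2}$, and let $\rho=\rho_xP^T$ with $T$ from (9). All estimates in case (2) are uniform in $x$.

In both cases $\lambda'\ge(1-o(1))\lambda$, and $\rho$ is $(L,o(1))$-warm for $\Pi'$ with $L=o(N\log N)$. In case (1), this follows from (8) with $\eta=(\log N)^{-1/2}$. By Lemma 2, it suffices to prove the upper bound for $P'$ and $\Pi'$.

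**Improving the warm start** For large $N$, we have $\lambda'\ge a/2$. Apply (6) to $P'$ with $\delta=1/N$, so that $\kappa=n/2$, and with

$$
k_1=\big\lceil(3n/a)(L/N+3\log\log N)\big\rceil=o(N\log N).
$$

After $k_1$ iterations, the normalized warm component of $\rho$ has relative entropy $O(N/\log^2N)$. By (8) with $\eta=1/\log N$,

$$
\rho':=\rho (P')^{k_1}\text{ is }(o(N),o(1))\text{-warm for }\Pi'. \tag{10}
$$

**Localizing the proposal** Fix $r>0$ and define

$$
G=\Big\{S:\ |\gamma(S)-\gamma_*|\le r/2,\ \ \max_i|\gamma(\theta_i)|\le rN/4\Big\}.
$$

There is $c_1>0$ such that $\Pi'(G^c)\le e^{-c_1N}$ for large $N$. In case (1), use the exponential moment, Chernoff's bound and a union bound. In case (2), use Hoeffding's inequality and $\int\gamma\,d\tilde\pi=\gamma_*+O(\zeta)$.

Set $\lambda''(\cdot|S)=\lambda'(\cdot|S)$ when $|\gamma(S)-\gamma_*|\le r$, and $\lambda''(\cdot|S)=1$ otherwise. The resulting SA-MCMC kernel $P''$ preserves $\Pi'$. Since $a_r\le1$, it satisfies (A1) with constant $(1-o(1))a_r$.

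Suppose $S\in G$ and $S_{-i}\in G$ for some $i\le N$. Every point of the pool then has $|\gamma|\le rN/4$. Hence $|\gamma(S_{-j})-\gamma_*|\le r$ for all $j$, and the two kernels use the same proposal and the same weights.

It follows that, for $S\in G$, the measures $P'(S,\cdot)$ and $P''(S,\cdot)$ agree on $G\setminus\{S\}$. Their distance is therefore at most $P'(S,G^c)+P''(S,G^c)$. By invariance,

$$
\int d\big(P'(S,\cdot),P''(S,\cdot)\big)\,\Pi'(dS)\le3e^{-c_1N}.
$$

The warm component in (10) has density at most $e^{o(N)}$ at all later times. Telescoping gives, for $k=O(N\log N)$,

$$
d\big(\rho'(P')^k,\rho'(P'')^k\big)\le o(1)+3k\,e^{o(N)-c_1N}=o(1).
$$

By Theorem 1(2) and (7), $P''$ reaches any fixed accuracy from $\rho'$ within $(1+o(1))N\log N/a_r$ iterations. Letting $r\downarrow0$ proves both upper bounds.

**The lower bound** In case (2), the continuity assumption gives $a_*=\inf_\theta\lambda(\theta|\gamma_*)$. Fix $0<\xi<1/4$. Choose $\theta_0$ with $\lambda(\theta_0|\gamma_*)\le a_*+\xi$. Choose $r$ so that $\sup_\theta|\lambda(\theta|\gamma)-\lambda(\theta|\gamma_*)|\le\xi$ whenever $|\gamma-\gamma_*|\le r$. Start the chain $P$ at $(\theta_0,\dots,\theta_0)$, and put

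$$
G_1=\Big\{S\in G:\ \frac1N\sum_i\lambda(\theta_i|\gamma_*)\ge1-\xi\Big\},\qquad
\alpha=\frac{a_*+2\xi}{1-2\xi},\qquad 
k_*=\Big\lfloor\frac{(1-\xi)N\log N}{\alpha}\Big\rfloor.
$$

By Hoeffding's inequality, $\tilde\Pi(G_1^c)$ is exponentially small in $N$. Let $\sigma$ be the first time at or after $k_0=T+k_1$ at which the state is outside $G_1$. By (10), a union bound and the coupling in Lemma 2, $\mathbb P(\sigma<k_*)=o(1)$.

For $S\in G_1$ and large $N$, every $\gamma(S_{-j})$ is within $r$ of $\gamma_*$, whatever the proposed point. Hence $\Lambda\ge(1-2\xi)N$, and a point at $\theta_0$ has weight at most $a_*+2\xi$.

Put $Z_k=|J_k|$. On $\{\sigma>k\}$, the conditional probability that $Z_{k+1}=Z_k-1$ is thus at most $\beta_kZ_k$. Here $\beta_k=b/(aN)$ for $k<k_0$, and $\beta_k=\alpha/N$ for $k\ge k_0$. Otherwise $Z_{k+1}=Z_k$. Consequently,

$$
\mathbb E\,\frac{\mathbf 1\{\sigma\ge k+1\}}{Z_{k+1}+1}\le(1+\beta_k)\,\mathbb E\,\frac{\mathbf 1\{\sigma\ge k\}}{Z_k+1}.
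$$

Iterating and using $k_0=o(N\log N)$,

$$
\mathbb P(Z_{k_*}=0)\le o(1)+\frac1{N+1}\exp\Big(\frac{bk_0}{aN}+\frac{\alpha k_*}N\Big)\le o(1)+N^{-\xi+o(1)}.
$$

With probability tending to 1, the state at time $k_*$ therefore contains $\theta_0$. This event has $\Pi$-measure zero. Letting $\xi\downarrow0$ completes the proof. $\square$

## Appendix 5: Proof of uniform ergodicity

Let $P_0$ be the kernel that proposes from $\pi$ and discards with the same weights as $P$. By (A1), $P\ge aP_0$. The kernel $P_0$ need not preserve $\Pi$.

**Lemma 4.** *Assume (A1), and put $\omega=a/(N+a)$. From any state, the probability that some initial point survives $T\ge N$ steps of $P_0$ is at most*
$$
N\exp\big(-\omega\{T-N-N\log(T+1)\}\big).
$$

*Proof.* Let $Y_1,\dots,Y_T$ be the independent proposals. Treat the initial and proposed points as distinct individuals, even if their values coincide. A *history* $D$ lists the individual discarded at each step. Given $D$ and $Y$, let $w_t$ be that individual's weight at step $t$, and let $\Lambda_t$ be the total weight. The conditional probability of $D$ is $\prod_tw_t/\Lambda_t$.

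Let $I(D)$ be the set of steps at which one of the $Y_j$ is discarded. For each fixed $D$,

$$
\mathbb E_Y\prod_{t\in I(D)}w_t=1. \tag{11}
$$

Indeed, if $Y_j$ is discarded at step $t$, then $w_t=\lambda(Y_j|S^{(t)})$. The variable $Y_j$ occurs neither in $S^{(t)}$ nor in any later factor. Integrating the discarded variables in the order of their removal turns each factor into 1.

Fix an initial individual, and let $\mathcal D$ be the set of histories in which it survives. Let $F_t$ be the total weight of the other $N$ individuals at step $t$. Then

$$
\sum_{D\in\mathcal D}\prod_t\frac{w_t}{F_t}=1, \tag{12}
$$

because these products are the history probabilities when that individual is protected from removal. By (A1) and the weighted AM-GM inequality, $\Lambda_t\ge F_t+a\ge(N+a)(F_t/N)^{1-\omega}$. Thus

$$
\frac{w_t}{\Lambda_t}\le(1-\omega)\Big(\frac{w_t}{F_t}\Big)^{1-\omega}\Big(\frac{w_t}N\Big)^\omega.
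$$

Use this bound at the steps in $I(D)$, of which there are at least $T-N$. At the other steps, use $w_t/\Lambda_t\le(w_t/F_t)^{1-\omega}$. Hölder's inequality over $(D,Y)$, together with (11) and (12), bounds the survival probability by

$$
(1-\omega)^{T-N}\Big(\sum_{D\in\mathcal D}N^{-|I(D)|}\Big)^\omega.
$$

There are at most $(T+1)^N$ ways to specify when, if ever, each initial individual is discarded. At each remaining step there are at most $N$ choices. The last sum is therefore at most $(T+1)^N$. A union bound over the initial individuals finishes the proof. $\square$

*Proof of Theorem 4.* Choose $T=O((N/a)\log(N/a))$ so that the bound in Lemma 4 is at most $1/2$. Let $\chi_x$ be the law after $T$ steps of $P_0$ from $x$, conditioned on all initial points having been discarded. Then

$$
P^T(x,\cdot)\ge\tfrac12a^T\chi_x. \tag{13}
$$

On the conditioning event, the state consists of $N$ of the $T$ independent proposals. The symmetrization of $\chi_x$ is therefore at most $2\binom TN\Pi\le2T^N\Pi$.

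If $c$ is large enough, $k_1=m-T-N$ is at least both $N$ and $\tau_a(\log(2T^N),1/8)$. By Theorem 1(2), the symmetrization of $\chi_xP^{k_1}$ is then within $1/8$ of $\Pi$.

The last $N$ steps deal with the order of the points. Take independent $z\sim\chi_xP^{k_1}$ and $y\sim\Pi$, and an independent uniform permutation $\sigma$. Let $\Lambda^{(i)}$ be the total weight of the pool

$$
(y_{\sigma(1)},\dots,y_{\sigma(i)},z_{\sigma(i)},\dots,z_{\sigma(N)}).
$$

The law of the rearranged pair $(z_\sigma,y_\sigma)$ is within $1/8$ of $\Pi\otimes\Pi$. Under the latter law, each $\Lambda^{(i)}$ has mean $n$. By Markov's inequality, the event $A=\{\sum_{i=1}^N\Lambda^{(i)}\le4Nn\}$ has probability at least $5/8$. Put $\phi_x(y)=\mathbb P(A\,|\,y)$.

Consider the paths that overwrite each position once, in the order $\sigma$. Step $i$ has density at least $a^2/\Lambda^{(i)}$ with respect to $\pi$. Summing over orders and applying AM-GM on $A$ gives

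$$
\chi_xP^{k_1+N}\ge N!\Big(\frac{a^2}{4n}\Big)^N\phi_x\Pi\ge\Big(\frac{a^2}{4e}\Big)^N\phi_x\Pi,
$$

where we used $n^N/N!\le e^N$.

Since $0\le\phi_x\le1$ and $\int\phi_x\,d\Pi\ge5/8$, any two starts satisfy $\int\min(\phi_x,\phi_{x'})\,d\Pi\ge1/4$. By (13),

$$
1-d\big(P^m(x,\cdot),P^m(x',\cdot)\big)\ge\frac{a^{T+2N}}{8(4e)^N}\ge32^{-N}a^m.
$$

The theorem follows by coupling successive blocks of $m$ iterations with a stationary chain. $\square$

## Appendix 6: Proof of the lower bound

*Proof of Theorem 5.* In our construction, a few rare points record the values of the other points. Recorded values receive large weights and are discarded first, which protects the rare points.

**The target** Put $H=N+\lceil10aT/R\rceil$ and $M=\lceil60NHT/(1-a)\rceil$. The space $\Theta$ consists of $M^2$ *letters* and of *records* $(r,W)$, where $r\in\{1,\dots,R\}$ is a tag and $W$ is a set of at most $H$ letters. Set

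$$
\pi(r,W)=M^{2|W|-4H-2}.
$$

The records have total mass at most $R\sum_{j=0}^HM^{4j-4H-2}\le2R/M^2$. The letters share the remaining mass equally. Every point has mass at least $M^{-4H-2}$, so every proposal satisfies (A2) with $b=M^{4H+2}$. Since $H\le N+10T$, this gives the stated bound on $\log b$.

**The proposal** Call a state *regular* if it contains exactly one record $(r,W_r)$ with each tag. At other states, let $q=\pi$.

At a regular state, call a letter *recorded* if it lies in $\bigcup_rW_r$. Let $U$ be the set of unrecorded letters in the state, and let $r_0$ be the least tag minimizing $|W_r|$. Put $W'=W_{r_0}\cup U$ if this set has at most $H$ elements, and $W'=W_{r_0}$ otherwise. The proposal is the sum of four parts:

1. the measure $a\pi$;
2. mass $M\pi(y)$ at each recorded letter $y$;
3. mass $M\pi(r,W)/\pi(r,W_r)$ at each record $(r,W)$ with $W\subsetneq W_r$;
4. all remaining mass at $(r_0,W')$.

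Part 2 has mass at most $RH/M$. Part 3 has mass at most $RM((1+M^{-2})^H-1)\le2RH/M$. Part 4 therefore has mass at least $(1-a)/2$, and (A1) holds.

The proposal has the parametric form. Take $\gamma(\theta)$ to be the coordinate vector of $\theta$ and $\Gamma$ to be the simplex, with $q=\pi$ at all parameters not arising from a regular state.

**One iteration from a regular state** Suppose that part 1 proposes a letter and that the state contains a recorded letter. Recorded letters have weight $a+M$, and other letters have weight $a$. Records have weight 1, because discarding one leaves an irregular state. Hence a recorded letter is discarded except with probability at most $N/M$.

Suppose instead that part 4 is used. The pool has two records with tag $r_0$, and all other points have weight 1. If $W'\ne W_{r_0}$, the new record has weight at most $1/\pi(r_0,W')$. The old record has weight at least $M/\pi(r_0,W')$, by part 3. If $W'=W_{r_0}$, both copies have weight at least $(1-a)M^2/2\ge M$. In either case, except with probability at most $N/M$, the effect on the state is to replace $W_{r_0}$ by $W'$.

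Call an iteration from a regular state a *failure* if it uses part 2 or 3, if part 1 proposes a record, or if one of the two exceptions above occurs. Its conditional probability is at most

$$
3RH/M+2R/M^2+N/M\le6NH/M\le1/(10T).
$$

**The first $T$ iterations** Fix a letter $y_0$. Start with the records $(r,\{y_0\})$ and $N-R$ copies of $y_0$, in any order. At irregular states, also regard a component $a\pi$ of the proposal as part 1. The uses of part 1 are then independent events of probability $a$.

Each of the following three events has probability at least $9/10$:

- no failure occurs;
- part 1 is used at most $10aT$ times;
- part 1 is never used $N-R+1$ times in a row.

The second bound is Markov's inequality. The third follows from $Ta^{N-R+1}\le1/10$.

Work on the intersection of these events. Let $v$ count the unrecorded letters in the state, with multiplicity. We claim by induction that the state stays regular, that $v$ is at most the length of the current run of part 1, and that $v+\sum_r(|W_r|-1)$ is at most the number of uses of part 1 so far.

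Before a use of part 1, we have $v\le N-R-1$, so the state contains a recorded letter. The iteration keeps all records and increases $v$ by at most 1. Before a use of part 4,

$$
|W_{r_0}\cup U|\le1+10aT/R+(N-1)\le H.
$$

The iteration increases the total record size by at most $v$ and resets $v$ to zero. This proves the claim.

Thus $S^{(T)}$ is regular with probability at least $7/10$. Under $\Pi$, the probability of a regular state is at most $2NR/M^2<1/10$. The distance at time $T$ exceeds $1/2$, so $t_{\rm mix}(1/2)>T$. $\square$
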